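# Koopman Operators with Trivial Domain over Reproducing Kernel Hilbert Spaces of Entire Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded Koopman operators over the native space of the Gaussian kernel come only from affine maps. For this reason, Gonzalez et al. (2021) based kernel dynamic mode decomposition (DMD) on densely defined operators. This manuscript shows that, for sampled polynomial differential equations, the weaker hypothesis typically fails as well. For almost every polynomial vector field of degree $d\ge2$ in dimension $n\ge2$, every time step, and every connected open workspace containing a point with a nonperiodic trajectory, the domain of the Koopman operator over the Gaussian native space is $\{0\}$. Over any other space of entire functions it contains at most the constants. The same holds for the van der Pol oscillator. For the Lorenz system with $\sigma,b>0$ and $r>1$, the domain is never dense for the Gaussian or exponential dot product kernel. Finally, a nonpolynomial example shows that singularities of the flow map do not by themselves prevent a dense domain.

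## 1 Introduction

Kernel DMD builds a model of a dynamical system from snapshots. The snapshots usually come from a differential equation $\dot x=f(x)$ sampled with a step $\Delta t$, so the discrete dynamics $F$ is the time-$\Delta t$ flow map. The DMD matrix is then read as a finite rank representation of the Koopman operator $\mathcal K_Fg=g\circ F$ over a reproducing kernel Hilbert space (RKHS).

For kernels that extend to entire functions, boundedness of $\mathcal K_F$ is very restrictive. It forces $F$ to be affine over the Fock space (Carswell et al., 2003) and over the Gaussian native space (Gonzalez et al., 2021; Ikeda et al., 2022). Ishikawa (2023, 2026) extended this rigidity to wide classes of spaces of entire functions, and Colbrook et al. (2026) give a recent characterization of Gaussian invariance. These theorems assume that *every* observable lies in the domain of $\mathcal K_F$.

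Gonzalez et al. (2021) therefore ask for a dense domain instead. This is also the condition under which $\mathcal K_F^*$ exists, the operator whose spectrum is computed by Boullé et al. (2025). It is strictly weaker than boundedness, since the Fock space has densely defined composition operators with nonaffine symbols (Stochel and Stochel, 2017). Giannakis and Montgomery (2026) note that it need not hold for flows. To our knowledge, it has not been decided for typical polynomial systems, or for the van der Pol and Lorenz systems.

The objective of this manuscript is to decide it. Theorem 2 shows that for almost every polynomial vector field with $n,d\ge2$, a *single* nonconstant entire observable in the domain forces $F$ to be affine and of finite order. No norm or growth condition is involved, and $\Delta t$ is arbitrary. Theorems 3 and 4 treat the van der Pol and Lorenz systems, which are not generic.

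The obstruction is blow-up in complex time. It is not enough to observe that $F$ fails to be entire, because an observable may cancel the singularities of $F$. In Theorem 5, a dense set of observables does so. The main step, Theorem 1, shows that generic polynomial dynamics allow no such cancellation. Siu's theorem on Lelong numbers moves a cancellation from an arbitrary singularity to one of a standard form, where monodromy rules it out.

## 2 Koopman Operators over Spaces of Entire Functions

Call an RKHS $H$ over $\mathbb R^n$ *entire* if each of its members extends to an entire function on $\mathbb C^n$. By the closed graph theorem, norm convergence then implies locally uniform convergence on $\mathbb C^n$. There are two main examples.

- The exponential dot product kernel $\exp(x^Ty/\mu)$. Its complexified native space is the Fock space of entire $g$ with $\int|g|^2e^{-|z|^2/\mu}<\infty$.
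- The Gaussian kernel $\exp(-|x-y|^2/\mu)$. Its complexified native space is $e^{-z^Tz/\mu}$ times a Fock space, and it contains no nonzero constant.

A *workspace* is a nonempty connected open set $X\subset\mathbb R^n$ from which the solutions of $\dot x=f(x)$ exist on $[0,\Delta t]$. For the flow map $F:X\to\mathbb R^n$, set
$$\mathcal D(\mathcal K_F)=\{g\in H:\ g\circ F=h\text{ on }X\text{ for some }h\in H\}.$$
If $F(X)\subset X$, this is the usual domain for the kernel restricted to $X$.

### 2.1 Complex Time

Let $f$ be polynomial, let $\Phi(\tau,z)$ be its local flow with $\tau\in\mathbb C$ and $z\in\mathbb C^n$, and let $Lg=f\cdot\nabla g$. Write $\rho(z)\in(0,\infty]$ for the radius of convergence of $\Phi(\cdot,z)$ at $0$. The function $\rho$ is lower semicontinuous, and $\Phi$ is holomorphic on $\{|\tau|<\rho(z)\}$.

The *Lie series* of an entire function $g$ is
$$G(\tau,z)=\sum_{k\ge0}\frac{\tau^k}{k!}L^kg(z).$$
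Let $r_g(z)$ be its radius of convergence, and let $\rho_g$ be the largest lower semicontinuous minorant of $r_g$. Then $\rho\le\rho_g\le r_g$. If the solution through $z$ is continued along a path in the disc $|\tau|<r_g(z)$, the value of $g$ along it is $G(\tau,z)$. In particular, when the solution exists along the segment $[0,\tau]$,
$$r_g(\Phi(\tau,z))\ge r_g(z)-|\tau|.\tag{1}$$
The inequality $\rho_g(z)>\rho(z)$ expresses that $g$ cancels a singularity.

Suppose $g\circ F=h$ on $X$ with $g,h$ entire. Near any point of $X$, the map $F$ extends to a local biholomorphism with $DF\,f=f\circ F$. On that complex neighborhood,
$$(L^kg)\circ F=L^kh\qquad(k\ge0).\tag{2}$$

### 2.2 Classical Tools

The following facts will be used. See Demailly (2012) for the potential theory and Iwasaki et al. (1991) for the differential equations.

**(F1)** (Hartogs.) The function $-\log\rho_g$ is the upper regularization of $\limsup_k k^{-1}\log|L^kg/k!|$. Hence it is plurisubharmonic or identically $-\infty$, and $r_g=\rho_g$ almost everywhere. Moreover, $G$ is holomorphic on $\{|\tau|<\rho_g(z)\}$, where $\partial_\tau G=LG$.

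**(F2)** For plurisubharmonic $U$, the quantity $\sup_{B(a,r)}U$ is convex in $\log r$. The *Lelong number* of $U$ at $a$ is the limit of $\sup_{B(a,r)}U/\log r$ as $r\to0$. For each $\gamma>0$, the points with Lelong number at least $\gamma$ form an analytic set (Siu, 1974).

**(F3)** (Briot–Bouquet.) Suppose $B$ is holomorphic, $B(0,0)=0$, and no eigenvalue of $\partial_vB(0,0)$ is a positive integer. Then $\xi v'=B(\xi,v)$ has a holomorphic solution with $v(0)=0$.

**(F4)** Let $A(\xi)$ be a holomorphic matrix on a disc about $0$ such that $A(0)$ has no integer eigenvalue. Then $\xi y'+Ay=b$ has a holomorphic solution on the disc for every holomorphic $b$. The homogeneous equation has no nonzero single valued solution on a concentric annulus, since its monodromy has the eigenvalues of $e^{-2\pi iA(0)}$.

An analytic set is *invariant* if the local complex flow preserves it. Its irreducible components are then invariant too. Standard facts on analytic sets are taken from Chirka (1989). The letter $C$ denotes constants that may change from line to line.

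## 3 Generic Polynomial Dynamics

In Sections 3–5, $f$ has degree $d\ge2$ and $n\ge2$. Let $f_d$ be its homogeneous part of degree $d$, and put $p=d-1$.

An *idempotent* is a vector $c\in\mathbb C^n\setminus\{0\}$ with $f_d(c)=c$. By Euler's identity, $c$ is an eigenvector of $Df_d(c)$. Let $\beta_2,\dots,\beta_n$ be the eigenvalues induced on $\mathbb C^n/\mathbb Cc$. Consider three conditions.

- **(G1)** $f_d$ has no zero in $\mathbb C^n\setminus\{0\}$.
- **(G2)** At each idempotent, $\sum_jm_j\beta_j\notin\mathbb Z$ for all nonnegative integers $m_j$, not all zero.
- **(G3)** $f$ has no invariant algebraic hypersurface in $\mathbb C^n$.

**Lemma 1.** *For $n,d\ge2$, Lebesgue almost every real polynomial vector field of degree $d$ satisfies (G1)–(G3).*

*Proof.* The real points of a proper complex algebraic subset of the coefficient space form a null set. It therefore suffices to cover the exceptions by countably many such subsets. For (G1), use the resultant.

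For (G2), consider the pairs $(f_d,[c])$ with $f_d(c)=\kappa c$ for some $\kappa$. They form a vector bundle over $\mathbb P^{n-1}$, whose total space is irreducible and has the dimension of the space of all $f_d$. Fix $m\ne0$ and $k\in\mathbb Z$. The condition that $\sum m_j\beta_j=k\kappa$ for some ordering of the eigenvalues is algebraic. It does not hold identically, because $z_1^p(z_1,\beta_2z_2,\dots,\beta_nz_n)$ realizes any eigenvalues at $c=e_1$. The corresponding $f_d$ thus lie in a set of smaller dimension.

For (G3), we use Theorem A of Jaoui (2023): for $n,d\ge2$, the system is strongly minimal outside a countable union of proper algebraic subsets. In particular, every solution in a differential field extension of $\mathbb C$ generates a field of transcendence degree $0$ or $n$. The function field of an irreducible invariant hypersurface would give a solution of transcendence degree $n-1$. ∎

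## 4 Concerning Singularities in Complex Time

### 4.1 The Blow-up Rate

**Lemma 2.** *Under (G1), there is $C$ such that $\rho(z)\ge C^{-1}(1+|z|)^{-p}$ for all $z$, and $\rho(z)\le C|z|^{-p}$ for $|z|\ge C$.*

*Proof.* The first bound is Picard's existence theorem on the ball $B(z,1+|z|)$.

By (G1), there is $a>0$ with $|f(z)|\ge a|z|^d$ for all large $z$. Fix a large $z$ and set $M(r)=\max_{|\tau|\le r}|\Phi(\tau,z)|$. Cauchy's estimate at a maximum point gives
$$aM(r)^d\le M(r+\delta)/\delta\qquad\text{whenever }r+\delta<\rho(z).$$
So $M$ at least doubles over a step of length $2/(aM(r)^p)$. Starting from $r=0$, these lengths sum to at most $4/(a|z|^p)$. Hence $\rho(z)\le4/(a|z|^p)$. ∎

### 4.2 Moving a Cancellation to an Idempotent

The next lemma is a known consequence of the vanishing argument of Bott (1970); compare Coutinho and Pereira (2006). A proof that allows singular cones is included.

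**Lemma 3.** *Under (G1), every algebraic cone $Z\neq\{0\}$ that is invariant for $f_d$ contains an idempotent.*

*Proof.* We may take $Z$ irreducible. By (G1) and rescaling, it suffices to find a nonzero $z\in Z$ with $f_d(z)$ parallel to $z$. Suppose there is none. Then the projective variety $\mathbb PZ$ has dimension $k\ge1$.

On the open cone where $z$ and $f_d(z)$ are independent, let $b(z)$ be the component of $z$ Hermitian orthogonal to $f_d(z)$. The $(1,0)$-form $\theta=|b|^{-2}\sum_j\bar b_j\,dz_j$ is invariant under scaling. It takes the value $1$ on the Euler field and the value $0$ on $f_d$. Hence $\eta=\theta-\partial\log|z|^2$ descends to a neighborhood of $\mathbb PZ$, and so does
$$\omega=\bar\partial\theta=\omega_0+\bar\partial\eta.$$
Here $\omega_0=\bar\partial\partial\log|z|^2$ is a nonzero multiple of the Fubini–Study form.

Since $f_d$ is holomorphic and $\theta(f_d)=0$, the contraction of $\omega$ with $f_d$ vanishes. Since $f_d$ gives a nonzero tangent direction, $\omega^k=0$ on the regular part of $\mathbb PZ$. On the other hand, $\omega^k-\omega_0^k$ is $\bar\partial$ of a smooth $(k,k-1)$-form, and on $\mathbb PZ$ this is the exterior derivative of that form. Stokes' theorem for analytic sets gives $0=\int_{\mathbb PZ}\omega_0^k\ne0$. ∎

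**Lemma 4.** *Assume (G1). Let $g$ be entire with $\rho_g(z_0)>\rho(z_0)$ for some $z_0$. Then there is an idempotent $c$ such that*
$$|z|^p\rho_g(z)\to\infty\qquad\text{as }|z|\to\infty\text{ and }[z]\to[c]\text{ in }\mathbb P^{n-1}.\tag{3}$$

*Proof.* If $\rho_g\equiv\infty$, apply Lemma 3 to $Z=\mathbb C^n$. Otherwise $u=-\log\rho_g$ is plurisubharmonic.

*Step 1: the cancellation persists on balls of polynomial size.* Let $\tau_0$ be a singular point of $\Phi(\cdot,z_0)$ on its circle of convergence, and put
$$z(s)=\Phi((1-s)\tau_0,z_0),\qquad0<s\le1.$$
Then $\rho(z(s))=s|\tau_0|$, so $1+|z(s)|$ is comparable to $s^{-1/p}$ by Lemma 2. Consequently there is $A>0$ such that $|\tau_0|\,\|Df\|\le A/s$ on $B(z(s),1)$.

Choose $\delta>0$ and $\eta\in(0,1)$ with $r_g\ge|\tau_0|+\delta$ on $B(z_0,\eta)$. The curve $z(\cdot)$ solves $w'=-\tau_0f(w)$. By Gronwall's inequality, any solution with $|w(s)-z(s)|<\eta s^A$ exists on $[s,1]$ and satisfies $|w(t)-z(t)|<\eta t^A$ there. Thus $w(1)\in B(z_0,\eta)$, and (1) gives $r_g(w(s))\ge\delta$. Therefore
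$$u\le-\log\delta\quad\text{on }B(z(s),\eta s^A).\tag{4}$$

*Step 2: positive Lelong numbers at infinity.* For $\xi\in\mathbb C\setminus\{0\}$ and $\zeta\in\mathbb C^n$, put
$$U(\xi,\zeta)=u(\zeta/\xi)+p\log|\xi|.$$
Since $\rho_g\ge\rho$, Lemma 2 gives $U\le p\log(|\xi|+|\zeta|)+C$. So $U$ extends plurisubharmonically to $\mathbb C^{n+1}$, with $U(t\xi,t\zeta)=U(\xi,\zeta)+p\log|t|$.

Let $\varepsilon=1/|z(s)|$ and $a_s=(\varepsilon,\varepsilon z(s))$, and set $N=pA+3$. For small $s$, every $(\xi,\zeta)\in B(a_s,\varepsilon^N)$ satisfies
$$|\zeta/\xi-z(s)|\le4\varepsilon^{N-2}<\eta s^A.$$
By (4), $U\le p\log\varepsilon+C$ on this ball. Also $U\le C$ on $B(a_s,1)$. The convexity in (F2) yields
$$\sup_{B(a_s,r)}U\le C+\frac pN\log r\qquad(\varepsilon^N\le r\le1),$$
with $C$ independent of $s$.

Let $E$ be the set of limit points of $z(s)/|z(s)|$ as $s\to0$. Passing to the limit shows that $U$ has Lelong number at least $p/N$ at $(0,\zeta)$ for every $\zeta\in E$. By Siu's theorem, the set of all $\zeta\in\mathbb C^n$ with this property is analytic. By homogeneity it is a cone, and hence it is algebraic. It therefore contains the smallest algebraic cone $Z$ containing $E$.

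*Step 3: $Z$ is invariant for $f_d$.* Let $\zeta=\lim\varepsilon_kz(s_k)\in E$. For small $t\ge0$, the curves $t\mapsto\varepsilon_kz(s_k+t\varepsilon_k^p)$ converge to the solution of $w'=-\tau_0f_d(w)$ through $\zeta$. That solution thus stays in $\mathbb R_+E$. If a homogeneous polynomial $q$ vanishes on $E$, differentiation at $t=0$ shows that $f_d\cdot\nabla q$ vanishes at $\zeta$. So the ideal of $Z$ is stable under $f_d\cdot\nabla$, and $Z$ is invariant.

By Lemma 3, $Z$ contains an idempotent $c$. The Lelong number at $(0,c)$ is positive, so $U(0,c)=-\infty$. For $z$ as in (3), choose $\xi$ with $|\xi|=|c|/|z|$ and $\xi z\to c$. Upper semicontinuity gives $U(\xi,\xi z)\to-\infty$, which is (3). ∎

### 4.3 No Cancellation at an Idempotent

The next argument adapts the use of exponents and monodromy in the nonintegrability theorems of Ziglin (1982) and Yoshida (1983).

**Lemma 5.** *Suppose the condition in (G2) holds at an idempotent $c$. Then every entire $g$ satisfying (3) is constant.*

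*Proof.* After a complex linear change of variables, $c=e_1$. Use the coordinates $\xi=1/z_1$ and $v=(z_2,\dots,z_n)/z_1$. The map $Q(\xi,v)=\xi^df(1/\xi,v/\xi)$ is polynomial, with $Q(0,0)=e_1$. A direct calculation gives
$$L=-\xi^{-p}Q_1Y,\qquad Y=\xi\partial_\xi+B\cdot\partial_v,\qquad B_j=v_j-Q_j/Q_1.$$
The eigenvalues of $\partial_vB(0,0)$ are $\lambda_j=1-\beta_j$. By (G2) and (F3), $\xi v'=B$ has a holomorphic solution $v_0$ with $v_0(0)=0$. Replacing $v$ by $v-v_0(\xi)$, we may assume $B(\xi,0)=0$ on a small polydisc where $Q_1\ne0$.

Now $Y$ does not lower the order of vanishing in $v$. On homogeneous polynomials of degree $m$ in $v$, with coefficients depending on $\xi$, its degree preserving part is $Y_m=\xi\partial_\xi+A_m(\xi)$. The eigenvalues of $A_m(0)$ are the sums $\sum m_j\lambda_j$ with $\sum m_j=m$. So (F4) applies for every $m\ge1$.

*A time function.* The equation $LT=1$ reads $YT=-\xi^p/Q_1$. In degree zero it is solved by
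$$T_0(\xi)=-\int_0^\xi\frac{t^{p-1}\,dt}{Q_1(t,0)},\qquad|T_0(\xi)|\le C_0|\xi|^p.$$
Fix $k\ge1$. Solving degree by degree with (F4) produces $T=T_0+\dots+T_k$, holomorphic on the polydisc, with $LT=1+O(|v|^{k+1})$ for $\xi\ne0$.

*A first integral.* By (3), there is a small $\varepsilon$, independent of $k$, such that $\rho_g>3C_0\varepsilon^p$ on the circle $S=\{|\xi|=\varepsilon,\ v=0\}$. By (F1),
$$\Theta(s,z)=G(s-T(z),z)$$
is holomorphic and single valued for $|s|<2C_0\varepsilon^p$ and $z$ near $S$. It satisfies
$$L\Theta=(1-LT)\,\partial_\tau G=O(|v|^{k+1}).$$

Expand $\Theta=\sum\Theta_m$ into homogeneous parts in $v$. In degree zero, the last equation says that $\Theta_0$ depends only on $s$. If $1\le m\le k$ and $\Theta_1=\dots=\Theta_{m-1}=0$, it says that $Y_m\Theta_m=0$, so $\Theta_m=0$ by (F4). Setting $s=T(z)$ gives
$$g=\Theta_0(T)+O(|v|^{k+1})\quad\text{near }S.$$

The function $\Theta_0(T)$ is holomorphic near the whole disc $\{|\xi|\le\varepsilon,\ v=0\}$. Hence, for each $j\ge0$, the holomorphic function $v\mapsto\oint_{|\xi|=\varepsilon}\xi^jg\,d\xi$ is $O(|v|^{k+1})$. As $k$ is arbitrary, it vanishes identically. So $g$ has no negative Laurent coefficients in $\xi$, and it is bounded near $(\xi,v)=(0,0)$.

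It follows that $g$ is bounded on every complex line through the origin whose direction is close to $c$. By Liouville's theorem, $g=g(0)$ on an open set. ∎

Lemmas 4 and 5 together prove the following.

**Theorem 1.** *Under (G1) and (G2), $\rho_g=\rho$ for every nonconstant entire function $g$.*

## 5 The Domain of the Koopman Operator

**Theorem 2.** *Let $n,d\ge2$ and let $f$ satisfy (G1)–(G3). Let $F$ be its flow map on a workspace $X$, for any $\Delta t>0$. Suppose $g\circ F=h$ on $X$, where $g$ and $h$ are entire and $g$ is nonconstant. Then $F$ is the restriction of an affine map of finite order, and all trajectories starting in $X$ are periodic with a common period.*

*Proof.* Since $F$ is a local diffeomorphism, $h$ is also nonconstant. The analytic set
$$\{(z,w)\in\mathbb C^{2n}:\ L^kh(z)=L^kg(w)\text{ for all }k\ge0\}$$
is invariant for the vector field $(f(z),f(w))$. By (2), it contains the graph of $F$ over a small complex ball. Let $\Gamma$ be an irreducible component containing this graph.

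*Linear growth.* Both projections $\Gamma\to\mathbb C^n$ have images with interior. They therefore have generic rank $n$ on the connected regular part of $\Gamma$, and preimages of null sets are null. On $\Gamma$ we have $r_h(z)=r_g(w)$. By (F1) and Theorem 1, $\rho(z)=\rho(w)$ on a dense subset of $\Gamma$. Lemma 2 and continuity give
$$|w|\le C(1+|z|)\quad\text{on }\Gamma.\tag{5}$$

*A single sheet.* By (5), the projection $\pi(z,w)=z$ is proper on $\Gamma$. Its fibers are compact analytic subsets of $\mathbb C^n$, hence finite. So $\pi$ is a branched covering of $\mathbb C^n$, with sheets $w_1(z),\dots,w_m(z)$.

Consider $\prod_i(t-\ell^Tw_i(z))$ as a polynomial in $t\in\mathbb C$ and $\ell\in\mathbb C^n$. Its coefficients are entire in $z$, and by (5) they are polynomials. Let $\Sigma$ be the set of $z$ whose fiber has fewer than $m$ points. This is the set where the discriminant in $t$ vanishes for all $\ell$, so it is a proper algebraic subset.

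The local flow carries fibers bijectively onto fibers, so $\Sigma$ is invariant. By (G3), it has codimension at least two, and $\mathbb C^n\setminus\Sigma$ is simply connected. Over this set, $\Gamma$ is an unramified covering, connected by irreducibility. Hence $m=1$. By (5), $\Gamma$ is the graph of an affine map $\tilde F(z)=Az+b$, and $F=\tilde F$ on $X$ by analyticity.

*Finite order.* The matrix $A$ is invertible and $f\circ\tilde F=Af$, so $f_d(Az)=Af_d(z)$. The complex matrices satisfying the last identity form an algebraic set. By (G1) they obey $\|A\|^d\le C\|A\|$, so this set is bounded and hence finite. It contains all powers of $A$, so $A$ has finite order.

By (G1), $f$ is a proper map of $\mathbb C^n$, so its zero set is finite and nonempty. Since $\tilde F$ permutes this set, some iterate $\tilde F^j$ has a fixed point and linear part $I$. That iterate is the identity. Finally, uniqueness of solutions gives $x(t+\Delta t)=\tilde F(x(t))$ along each trajectory from $X$. All these trajectories have period $j\Delta t$. ∎

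**Corollary 1.** *Let $n,d\ge2$. For almost every real polynomial vector field of degree $d$, the following holds for every $\Delta t>0$ and every workspace containing a point with a nonperiodic trajectory. Over every entire RKHS, $\mathcal D(\mathcal K_F)$ consists only of constants. Over the Gaussian native space of any width, $\mathcal D(\mathcal K_F)=\{0\}$.*

## 6 Examples and Counterexamples

The van der Pol and Lorenz systems violate (G1) and need separate arguments. Both are forward complete. Hence $F$ is real analytic on $\mathbb R^n$, and an identity $g\circ F=h$ on a workspace also holds on a complex neighborhood of the origin.

### 6.1 The van der Pol Oscillator

The square root singularities that appear below were described by Smith (1953).

**Theorem 3.** *Let $F$ be the flow map of $\ddot x-\kappa(1-x^2)\dot x+x=0$, with $\kappa>0$, for any $\Delta t>0$ and any workspace. Over every entire RKHS, $\mathcal D(\mathcal K_F)$ consists only of constants.*

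*Proof.* The substitution $y=\dot x+\kappa(x^3/3-x)$ is a polynomial automorphism, so it preserves entire functions. It gives
$$\dot x=y-\kappa(x^3/3-x),\qquad\dot y=-x.$$
We first prove the conclusion of Theorem 1 for this system. Let $g$ be entire, and suppose $R=\rho(z_0)$ satisfies $\rho_g(z_0)>R+\delta$ for some $\delta>0$. We show that $g$ is constant.

Let $M(r)$ and $N(r)$ be the maxima of $|x|$ and $|y|$ on $|\tau|\le r<R$ along the solution through $z_0$. Suppose $M(r)^3\ge C_1(1+N(r))$, where $C_1$ is a large constant. At a maximum point of $|x|$ we then have $|\dot x|\ge\kappa M^3/6$. As in Lemma 2, $M$ doubles within a step of length $12/(\kappa M^2)$, unless that step reaches $R$. Until $M$ doubles, $N$ grows by at most $24/(\kappa M)\le1$, so the supposition persists. Summing the steps gives $R-r\le16/(\kappa M(r)^2)$. In all cases, therefore,
$$M(r)\le C(1+N(r))^{1/3}+C(R-r)^{-1/2}.$$
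Since $N(r)\le N(0)+\int_0^rM$, Gronwall's inequality shows that $N$ is bounded and $M$ is integrable. Along the radius to a singular point, $y$ thus tends to a limit $y_*$, and necessarily $|x|\to\infty$.

With $\xi=1/x$ and $D=\kappa/3-\kappa\xi^2-y\xi^3$, the equations become
$$\frac{dy}{d\xi}=-\frac1D,\qquad\frac{d\tau}{d\xi}=\frac\xi D.\tag{6}$$
These are regular at $(0,y_*)$. A neighborhood of that point is filled by solution graphs $y=Y(\xi,c)$, $|\xi|<\varepsilon$, with $Y(0,c)=c$. Take it so small that $\tau$ varies by less than $\delta$ on each graph.

The given solution ends on the graph $c=y_*$. By (1), that graph contains a point with $\xi=\xi_1\ne0$ at which $\rho_g>\delta$. So $G$ and $\partial_\tau G$ are bounded for $|\tau|\le\delta$ and initial points $(\xi_1,Y(\xi_1,c))$ with $c$ near $y_*$. Every point of these graphs with $\xi\ne0$ is reached from such an initial point by a time path inside $|\tau|<\delta$. Hence $g$ and $Lg$ are bounded for large $|x|$ and $y$ near $y_*$. By Liouville's theorem, $g$ depends only on $y$. Boundedness of $Lg=-xg'(y)$ then makes $g$ constant.

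Now suppose $g\circ F=h$ with $g$ nonconstant. By (2) and what was just proved, $\rho\circ F=\rho$ near $0\in\mathbb C^2$. The origin is a source, so $F^{-k}(z)\to0$ for small $z$. As $\rho$ is lower semicontinuous and $\rho(0)=\infty$, it follows that $\rho=\infty$ near $0$. By (F1), $\rho=\rho_g\equiv\infty$. But (6) exhibits solutions that blow up in finite time. ∎

### 6.2 The Lorenz System

The leading order poles used here are those found by Tabor and Weiss (1981).

**Theorem 4.** *Let $\sigma,b>0$ and $r>1$, and let $F$ be the flow map of*
$$\dot x=\sigma(y-x),\qquad\dot y=rx-y-xz,\qquad\dot z=xy-bz$$
*for any $\Delta t>0$ and any workspace. Then $\mathcal K_F$ is not densely defined over the Gaussian or the exponential dot product native space.*

*Proof.* Suppose it is. The complex span of either space is dense in the entire functions, so the coordinate $x$ is a locally uniform limit of linear combinations of members of $\mathcal D(\mathcal K_F)$.

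The origin has one positive eigenvalue $\lambda$ and two negative ones. Its unstable manifold has a holomorphic parametrization $W$ with $W(0)=0$, $W'(0)\ne0$ and $\lambda sW'(s)=f(W(s))$. Let $e^{\lambda\tau_+}\le\infty$ be the radius of convergence of $W$. Then $w(\tau)=W(e^{\lambda\tau})$ is a solution on $\operatorname{Re}\tau<\tau_+$.

If $g\circ F=h$, the identity $g(w(\tau))=h(w(\tau-\Delta t))$ extends $g\circ w$ holomorphically to the half plane $\Pi=\{\operatorname{Re}\tau<\tau_++\Delta t\}$. Apply Cauchy's theorem and approximate $x$. Whenever $w$ is continued inside $\Pi$ along a path and then around a circle $\gamma$, we obtain
$$\int_\gamma x\,d\tau=0.\tag{7}$$

Put $A=x^2-2\sigma z$. We claim that along $w$, on $\operatorname{Re}\tau<\tau_+$,
$$|x|^2+|y|+|z|\le C(1+|A|).\tag{8}$$
Otherwise there are times $\tau_k$ at which $m_k^2=|x|^2+|y|+|z|\to\infty$ and $A/m_k^2\to0$. Substitute
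$$\tau=\tau_k+\theta/m_k,\qquad(x,y,z)=(m_k\hat x,\ m_k^2\hat y,\ m_k^2\hat z).$$
The rescaled equations converge to
$$\hat x'=\sigma\hat y,\qquad\hat y'=-\hat x\hat z,\qquad\hat z'=\hat x\hat y.$$
Along a subsequence, the initial values converge to a nonzero point with $\hat x^2=2\sigma\hat z$. The limit system preserves this relation. Hence $\hat x''=-\hat x^3/2$ and $\hat x\not\equiv0$.

Such an $\hat x$ is either $\pm2i/(\theta-\theta_0)$ or a Jacobi elliptic function. In both cases it is meromorphic and has a simple pole with residue $\pm2i$. Choose a path from $0$, avoiding the poles, that ends with a small circle around this pole. For large $k$, the rescaled solutions continue along the path and converge uniformly on it, and the corresponding $\tau$-paths lie in $\Pi$. Since $x\,d\tau=\hat x\,d\theta$, the integrals in (7) tend to $\mp4\pi$. This contradiction proves (8).

Since $\dot A=-2\sigma x^2+2\sigma bz$, inequality (8) gives $|\dot A|\le C(1+|A|)$. Integrate along horizontal lines, starting from a vertical line on which $w$ is bounded. With (8), this gives $|W(s)|\le C(1+|s|)^C$ on the disc of convergence. If that disc were finite, $W$ would be bounded there, and the differential equation would continue it past every boundary point. So $W$ is entire, and hence a polynomial.

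Suppose its component $x$ has degree $a\ge1$. The first equation gives $\deg y=a$, and the third gives $\deg z=2a$. The second then requires $3a\le a$. So $x\equiv0$, which forces $y\equiv z\equiv0$ and contradicts $W'(0)\ne0$. ∎

### 6.3 Dense Domains Do Occur

Some hypothesis on $f$ is needed in Theorem 2. The flow of the quadratic field $(x_2x_3,-x_1x_3,0)$ is entire of exponential type and preserves $x^Tx$. Its Koopman operator is therefore defined on all polynomials in the Fock space, and on all polynomial multiples of $e^{-x^Tx/\mu}$ in the Gaussian native space. Both sets are dense.

A dense domain is possible even when the flow map has singularities. The next example conjugates the circular dynamics used by Gonzalez et al. (2021) by a Fatou–Bieberbach map.

**Theorem 5.** *There are an entire vector field, real on $\mathbb R^2$, and a bounded invariant workspace $X$ with the following properties. For every $\Delta t>0$, the operator $\mathcal K_F$ over the complexified exponential dot product space is densely defined, and its eigenfunctions span a dense subspace. For $\Delta t\notin\pi\mathbb Z$, the map $F$ has no entire extension.*

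*Proof.* Let $S(x,y)=(4y,4x+y^2)$ and $\Lambda=DS(0)$. Let $\Omega\subset\mathbb C^2$ be the basin of $0$ for the polynomial inverse
$$S^{-1}(x,y)=(y/4-x^2/64,\ x/4).$$
Both eigenvalues of $\Lambda^{-1}$ have modulus $1/4$. By Rosay and Rudin (1988, Theorem 9.1), the maps $\Lambda^kS^{-k}$ converge to a biholomorphism $\Omega\to\mathbb C^2$. Its inverse $P$ commutes with complex conjugation and satisfies
$$P(\Lambda z)=S(P(z)),\qquad P(0)=0,\qquad DP(0)=I.$$
With $M(r)=\max_{|z|\le r}|P|$, we get $M(4r)\le CM(r)^2$ for large $r$. Hence $\log M(r)=O(r^{1/2})$, and every polynomial in $P_1,P_2$ belongs to the Fock space.

These polynomials are dense. Indeed, the components of
$$P^{(k)}(z)=\Lambda^kS^{-k}(P(z))=\Lambda^kP(\Lambda^{-k}z)$$
are polynomials in $P_1,P_2$. We have $P^{(k)}(z)\to z$, and $|P^{(k)}(z)|\le M(|z|)$ by the Schwarz lemma. By dominated convergence, $q\circ P^{(k)}\to q$ in the Fock norm for every polynomial $q$.

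Let $J(x,y)=(y,-x)$ and $f=(DP)^{-1}JP$. Let $X$ be the preimage under $P$ of a small real disc about $0$. Then $P\circ F=e^{\Delta tJ}P$ on $X$. The functions $(P_1+iP_2)^j(P_1-iP_2)^k$ are eigenfunctions of $\mathcal K_F$, and they span the polynomials in $P_1,P_2$.

If $F$ had an entire extension, then $e^{\Delta tJ}\Omega\subset\Omega$. The map $S^{-1}$ preserves the region $\{|x|\ge256,\ |x|^2\ge32|y|\}$ and at least doubles $|x|$ there. So $|x|^2\le C(1+|y|)$ on $\Omega$. Thus $\Omega$ is unbounded, and $[0:1]$ is its only limit direction at infinity. A rotation mapping $\Omega$ into itself must fix this direction, which requires $\Delta t\in\pi\mathbb Z$. ∎

## 7 Consequences for Dynamic Mode Decomposition

Let $H$ be the complexified Gaussian native space, with kernel functions $K_x$. Let $x_1,x_2,\ldots\in X$ be distinct snapshots such that no nonzero real analytic function on $X$ vanishes at all of them. It suffices that they be dense in some ball.

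Kernel DMD replaces $\mathcal K_Fg$ by the minimal norm interpolant $h_m\in H$ of the values $g(F(x_i))$, $i\le m$. Dually, it uses the rule $K_{x_i}\mapsto K_{F(x_i)}$.

**Corollary 2.** *In the setting of Corollary 1 or Theorem 3, the following hold for such snapshots.*

1. *For every nonzero $g\in H$, $\|h_m\|_H\to\infty$.*
2. *The pairs of finite sums $\big(\sum c_iK_{x_i},\ \sum c_iK_{F(x_i)}\big)$ are dense in $H\times H$.*

*Proof.* If $g,h\in H$ and $h(x_i)=g(F(x_i))$ for all $i$, then $h=g\circ F$ on $X$, so $g=h=0$. The norms $\|h_m\|_H$ are nondecreasing. If they were bounded, a weak limit point would be such an $h$, which proves the first claim. For the second, the same equations say exactly that $(h,-g)$ is orthogonal to all the pairs. ∎

In particular, fix any $\lambda\in\mathbb C$ and any unit vector $\varphi\in H$. There are functions $\psi=\sum c_iK_{x_i}$ arbitrarily close to $\varphi$ whose residual $\|\sum c_iK_{F(x_i)}-\lambda\psi\|_H$ is arbitrarily small. For these systems, a small residual in the Gaussian native norm therefore does not by itself single out any eigenvalue or eigenfunction.

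## 8 Conclusion

For almost every polynomial vector field with $n,d\ge2$, passing from bounded to densely defined Koopman operators admits no nonaffine flow map over an entire RKHS that contains a nonconstant function. Once the workspace contains a point with a nonperiodic trajectory, the domain contains at most the constants, whatever the time step. The same conclusion holds for the van der Pol oscillator. For the Lorenz system only non-density was proved, and whether its domain is trivial is left open.

These results concern the operator over the native space. They do not exclude accurate forecasts in weaker norms. Nor do they apply to kernels of finite smoothness, over which Koopman operators of nonlinear systems can be bounded (Köhne et al., 2025).

## References

- R. Bott (1970). On a topological obstruction to integrability. *Proc. Sympos. Pure Math.* 16.
- N. Boullé, M. J. Colbrook, G. Conradie (2025). Convergent methods for Koopman operators on reproducing kernel Hilbert spaces. arXiv:2506.15782.
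- B. Carswell, B. MacCluer, A. Schuster (2003). Composition operators on the Fock space. *Acta Sci. Math. (Szeged)* 69.
- E. M. Chirka (1989). *Complex Analytic Sets*. Kluwer.
- M. Colbrook, R. Moldenhauer, F. M. Philipp, M. Schaller, K. Worthmann (2026). Koopman operators on function spaces: invariance, compactness, and self-adjointness. arXiv:2611.38208.
- S. C. Coutinho, J. V. Pereira (2006). On the density of algebraic foliations without algebraic invariant sets. *J. Reine Angew. Math.* 594.
- J.-P. Demailly (2012). *Complex Analytic and Differential Geometry*. Online book.
- D. Giannakis, M. Montgomery (2026). Measure-free Koopman–von Neumann dynamics and noncommutative geometry. arXiv:2608.11591.
- E. Gonzalez, M. Abudia, M. Jury, R. Kamalapurkar, J. A. Rosenfeld (2021). The kernel perspective on dynamic mode decomposition. arXiv:2106.00106; *Trans. Mach. Learn. Res.* (2024).
- M. Ikeda, I. Ishikawa, Y. Sawano (2022). Boundedness of composition operators on reproducing kernel Hilbert spaces with analytic positive definite functions. *J. Math. Anal. Appl.* 511.
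- I. Ishikawa (2023). Bounded composition operators on functional quasi-Banach spaces and stability of dynamical systems. *Adv. Math.* 424.
- I. Ishikawa (2026). Dynamical rigidity for weighted composition operators on holomorphic function spaces. arXiv:2604.03965.
- K. Iwasaki, H. Kimura, S. Shimomura, M. Yoshida (1991). *From Gauss to Painlevé*. Vieweg.
- R. Jaoui (2023). On the density of strongly minimal algebraic vector fields. arXiv:2301.06362.
- F. Köhne, F. M. Philipp, M. Schaller, A. Schiela, K. Worthmann (2025). $L^\infty$-error bounds for approximations of the Koopman operator by kernel extended dynamic mode decomposition. *SIAM J. Appl. Dyn. Syst.* 24.
- J.-P. Rosay, W. Rudin (1988). Holomorphic maps from $\mathbb C^n$ to $\mathbb C^n$. *Trans. Amer. Math. Soc.* 310.
- Y.-T. Siu (1974). Analyticity of sets associated to Lelong numbers and the extension of closed positive currents. *Invent. Math.* 27.
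- R. A. Smith (1953). On the singularities in the complex plane of the solutions of $y''+y'f(y)+g(y)=P(x)$. *Proc. London Math. Soc.* (3) 3.
- J. Stochel, J. B. Stochel (2017). Composition operators on Hilbert spaces of entire functions with analytic symbols. *J. Math. Anal. Appl.* 454.
- M. Tabor, J. Weiss (1981). Analytic structure of the Lorenz system. *Phys. Rev. A* 24.
- H. Yoshida (1983). Necessary condition for the existence of algebraic first integrals. *Celestial Mech.* 31.
- S. L. Ziglin (1982). Branching of solutions and nonexistence of first integrals in Hamiltonian mechanics I. *Funct. Anal. Appl.* 16.
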